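\documentclass[12pt]{article}

\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Gen}{\mathcal{G}_+}
\newcommand{\Cb}{\mathcal{C}}
\newcommand{\Syl}{\mathcal{S}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}

\title{Cone-preserving Solutions to Nonsymmetric Riccati Equations on Ordered Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine on which ordered Banach spaces the following matrix theorem of Vladu and Rantzer remains true: a nonsymmetric Riccati equation whose coefficient matrix generates a positive semigroup has a stabilizing cone-preserving solution exactly when that semigroup is stable. We allow two different spaces, unbounded diagonal coefficients and cones with empty interior. The equivalence holds as soon as one of the two spaces has the Lyapunov property, meaning that spectral bound and growth bound agree for its positive semigroups. For every space without this property, each of the two implications fails for a suitable second space. We also give a solvability criterion valid on all ordered Banach spaces. The main tool is a formula for the spectral radius of certain positive convolution operators.
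\end{abstract}

\section{Introduction}
\noindent The nonsymmetric algebraic Riccati equation
\begin{equation} \label{eq:ric}
XBX + DX + XA + C = 0
\end{equation}
arises in transport theory and in the Wiener--Hopf factorization of Markov chains. One looks for a nonnegative solution which is stabilizing, in the sense that $A+BX$ and $D+XB$ are both stable, and would like to read off its existence from
\begin{equation} \label{eq:L}
L = \begin{pmatrix} A & B \\ C & D \end{pmatrix}.
\end{equation}
Such a solution exists when $-L$ is a nonsingular M-matrix \cite{guo01,guohigham}, and a minimal nonnegative solution still exists when $-L$ is a regular singular M-matrix \cite{guo13,guolu}. Vladu and Rantzer \cite[Theorem 1]{vr} replaced the orthant by any proper cone $K \subseteq \R^n$ and added the converse: if $L$ is cross-positive on $K \times K$, then a stabilizing cone-preserving solution exists if and only if $L$ is stable.

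These results concern matrices. On Banach spaces, Ran and van der Mee \cite{ranmee} obtained stabilizing solutions from perturbation results for exponentially dichotomous operators, assuming compactness of the perturbation or norm continuity of the semigroups. Koshkin \cite{koshkin} used order methods for the symmetric equation of optimal control, where positivity refers to quadratic forms. We are not aware of an infinite-dimensional version of the equivalence in \cite{vr}.

Our aim is to find the exact range of validity of that equivalence. We let $A$ and $D$ generate positive semigroups on ordered Banach spaces $E$ and $F$, and let $B$ and $C$ be bounded and positive. We prove the equivalence whenever \emph{one} of the two spaces has the Lyapunov property, i.e., spectral bound and growth bound coincide for all positive semigroups on it (Theorem \ref{thm:main}). This covers $L^p$-spaces, spaces of continuous functions and ordered Hilbert spaces, with no compactness or norm continuity assumed. The hypothesis is also necessary (Theorem \ref{thm:sharp}): if $E$ lacks the property, then a stable $L$ need not admit any positive solution, and an unstable $L$ may admit a stabilizing one. A modified condition characterizes solvability on arbitrary ordered Banach spaces (Theorem \ref{thm:general}).

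The proof in \cite{vr} bounds an increasing sequence of matrices at an interior point of the cone and concludes that it converges. In our setting there may be no interior point, and bounded increasing sequences may diverge. We compare two feedback loops instead. Stability of $L$ is a small-gain condition for a loop in which both semigroups run forward in time. Solvability of (\ref{eq:ric}) is a small-gain condition for a loop in which one of them runs backward. The central step (Theorem \ref{thm:gain}) shows that the Lyapunov property alone forces the two loops to have the same spectral radius.

The paper is organized as follows. Section 2 collects the background on cones and positive semigroups, Section 3 contains the results and their proofs, and Section 4 gives conclusions and remaining questions.

\section{Preliminaries}
This section fixes the terminology and records the standard facts used later.

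\subsection{Definitions and Notation}
Banach spaces are real, and spectra refer to complexifications. Integrals of operator functions are taken in the strong sense. The letter $c$ denotes constants which may change from line to line. The spectral radius $r(S) = \lim_j \lVert S^j \rVert^{1/j}$ of a bounded operator is upper semicontinuous in $S$ and satisfies $r(SS') = r(S'S)$. On commuting operators it is subadditive and submultiplicative.

A \emph{generator} is the generator $G$ of a $C_0$-semigroup $(e^{tG})_{t \geq 0}$, see \cite{en}. Its spectral bound and growth bound are
$$s(G) = \sup\{\operatorname{Re}\lambda \mid \lambda \in \sigma(G)\}, \qquad \omega(G) = \lim_{t \to \infty} t^{-1} \log \lVert e^{tG} \rVert.$$
One has $s(G) \leq \omega(G)$ and $r(e^{tG}) = e^{t\omega(G)}$ for $t>0$. We call $G$ \emph{stable} if $\omega(G) < 0$. If $M$ is bounded, then $G+M$ is a generator and
\begin{equation} \label{eq:duhamel}
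e^{t(G+M)} = e^{tG} + \int_0^t e^{(t-u)G} M e^{u(G+M)} \, du.
\end{equation}
Iterating (\ref{eq:duhamel}) gives the Dyson--Phillips series for $e^{t(G+M)}$.

Let $A$ and $D$ be generators on $E$ and $F$, and let $B \colon F \to E$ and $C \colon E \to F$ be bounded. A \emph{solution} of (\ref{eq:ric}) is a bounded operator $X \colon E \to F$ which maps $\dom A$ into $\dom D$ and satisfies (\ref{eq:ric}) on $\dom A$. It is \emph{stabilizing} if $A+BX$ and $D+XB$ are stable.

We write $\Cb(E)$ for the bounded continuous functions $\R \to E$ with the supremum norm, and $\Cb_h(E)$ for the subspace of $h$-periodic functions. Bounded operators act on such functions pointwise. A \emph{kernel} is a strongly measurable operator function $k$ on $\R$ with $\lVert k(t) \rVert \leq c e^{-\delta |t|}$ for some $\delta > 0$. It defines the \emph{convolution operator}
$$(Nf)(t) = \int_\R k(u) f(t-u) \, du$$
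on bounded continuous functions. Composing such operators amounts to convolving their kernels. They preserve $h$-periodicity, and on constant functions $N$ acts as $\widehat N = \int_\R k(u) \, du$. For a stable generator $G$ we use the convolution operators
$$(P_G f)(t) = \int_0^\infty e^{uG} f(t-u) \, du, \qquad (Q_G f)(t) = \int_0^\infty e^{uG} f(t+u) \, du.$$
Conjugation by the reflection $t \mapsto -t$ interchanges them, and $\widehat{P_G} = \widehat{Q_G} = -G^{-1}$.

\subsection{Cone Theory}
By an \emph{ordered Banach space} we mean a Banach space $E$ with a closed convex cone $K$ which is generating and normal. Writing $x \succeq y$ for $x - y \in K$, this means that $E = K - K$ and that $0 \preceq x \preceq y$ implies $\lVert x \rVert \leq c \lVert y \rVert$. In $\R^n$ these are exactly the proper cones.

By \cite{dejeu}, there are continuous maps $x \mapsto x^\pm \in K$ with $x = x^+ - x^-$ and $\lVert x^\pm \rVert \leq c \lVert x \rVert$. Hence $\Cb(E)$, $\Cb_h(E)$ and $\{g \in C([0,1],E) \mid g(1) = 0\}$ are ordered Banach spaces under the pointwise order. Products carry the product cone. A bounded operator $S$ between ordered Banach spaces is \emph{positive}, or cone-preserving, if it maps the first cone into the second. We then write $S \succeq 0$.

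\begin{proposition} \label{prop:basic}
The following holds for operators between ordered Banach spaces.
\begin{enumerate}
\item[(i)] If $0 \preceq S \preceq S'$, then $\lVert S \rVert \leq c \lVert S' \rVert$, where $c$ depends only on the spaces.
\item[(ii)] For a positive operator $S$ on $E$, these are equivalent: (a) $r(S) < 1$; (b) $I-S$ has a positive right inverse; (c) the sums $R_j = I + S + \dots + S^j$ are bounded in norm.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), apply normality to $0 \preceq Sx^\pm \preceq S'x^\pm$. In (ii), the Neumann series shows that (a) implies (b). If $R \succeq 0$ and $R = I + SR$, then $R = R_j + S^{j+1}R \succeq R_j \succeq 0$, which gives (c). Finally, $0 \preceq (j+1)S^j \preceq R_j^2$, so (c) implies $\lVert S^j \rVert \to 0$ and thus (a).
\end{proof}

Let $\Gen(E)$ be the set of generators $G$ with $e^{tG} \succeq 0$ for all $t \geq 0$. In finite dimensions these are the cross-positive matrices \cite[Theorem 3]{sv}. If $G \in \Gen(E)$ and $M \succeq 0$, then every term of the Dyson--Phillips series is positive. Thus $G + M \in \Gen(E)$ and
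\begin{equation} \label{eq:dyson}
e^{t(G+M)} \succeq e^{tG} + \int_0^t e^{(t-u)G} M e^{uG} \, du.
\end{equation}

\begin{lemma} \label{lem:resolvent} \cite[Proposition 3.11.2, Theorem 5.3.1]{abhn}
Let $G \in \Gen(E)$. Then $s(G) < 0$ if and only if $G$ is invertible with $-G^{-1} \succeq 0$. For real $\lambda > s(G)$, the integrals $\int_0^\tau e^{-\lambda t} e^{tG} \, dt$ converge strongly to $(\lambda I - G)^{-1}$ as $\tau \to \infty$.
\end{lemma}

We say that $E$ has the \emph{Lyapunov property} if $s(G) = \omega(G)$ for all $G \in \Gen(E)$. The following spaces are known to have it:
\begin{itemize}
\item spaces whose cone has an interior point, by \cite[Theorem 3.5]{gm};
\item $L^p$-spaces with $1 \leq p < \infty$ \cite{weis95}, and $C_0(\Omega)$ \cite[Section 5.3]{abhn};
\item ordered Hilbert spaces, by \cite[Theorems 5.2.1 and 5.3.1]{abhn};
\item self-adjoint parts of noncommutative $L^p$-spaces with $1<p<\infty$, such as the Schatten classes with the positive semidefinite cone \cite{clr}.
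\end{itemize}
The Banach lattice $L^p(1,\infty) \cap L^q(1,\infty)$ with $1 \leq p < q < \infty$ does not have it \cite[Example 5.1.11]{abhn}.

We shall need only a local version of the property. Call $G \in \Gen(E)$ \emph{tame} if $s(G+M) = \omega(G+M)$ for every bounded $M \succeq 0$. On a space with the Lyapunov property, every $G \in \Gen(E)$ is tame. On any space, $G \in \Gen(E)$ is tame if $e^{tG}$ is norm continuous for $t > 0$, e.g., if the semigroup is analytic. Indeed, such continuity survives bounded perturbations and implies $s = \omega$ \cite[Theorem III.1.16, Corollary IV.3.11]{en}.

The last two facts of this section are standard, and we include their short proofs.

\begin{lemma} \label{lem:feedback}
Let $G \in \Gen(E)$ and $M \succeq 0$. Then $G+M$ is stable if and only if $G$ is stable and $r(P_G M) < 1$. The same holds with $Q_G$ in place of $P_G$.
\end{lemma}
\begin{proof}
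If $G+M$ is stable, then so is $G$, by (\ref{eq:dyson}) and Proposition \ref{prop:basic} (i). By (\ref{eq:duhamel}), $P_{G+M} = P_G + P_G M P_{G+M}$. Hence $I + P_{G+M}M$ is a positive right inverse of $I - P_G M$, and $r(P_G M) < 1$.

Conversely, put $H = G + \varepsilon I$. Since $P_H \to P_G$ in norm as $\varepsilon \to 0$, we can fix $\varepsilon > 0$ such that $H$ is stable and $r(P_H M) < 1$. Let $\xi \succeq 0$ and $f(t) = e^{|t|H}\xi$. By induction, the $j$th term of the Dyson--Phillips series for $e^{t(H+M)}\xi$ lies between $0$ and $((P_H M)^j f)(t)$ for $t \geq 0$. This orbit is therefore bounded. As the cone is generating, all orbits are bounded, and the uniform boundedness principle gives $\omega(G+M) \leq -\varepsilon$. The statement for $Q_G$ follows by reflection.
\end{proof}

\begin{lemma} \label{lem:sylvester}
Let $A$ and $D$ be generators on $E$ and $F$, and let $W \colon E \to F$ be bounded. A bounded operator $X$ solves $DX + XA + W = 0$ if and only if
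\begin{equation} \label{eq:finite}
X = e^{tD} X e^{tA} + \int_0^t e^{uD} W e^{uA} \, du \qquad \text{for all } t \geq 0.
\end{equation}
If $A$ and $D$ are stable, the unique solution is $\Syl(W) = \int_0^\infty e^{uD} W e^{uA} \, du$.
\end{lemma}
\begin{proof}
Let $\xi \in \dom A$. If $X$ is a solution, then $e^{tD} X e^{tA} \xi$ has derivative $-e^{tD} W e^{tA} \xi$, and (\ref{eq:finite}) follows by density. Conversely, (\ref{eq:finite}) gives $t^{-1}(e^{tD} - I)X\xi \to -XA\xi - W\xi$ as $t \downarrow 0$. In the stable case $\Syl(W)$ satisfies (\ref{eq:finite}), and letting $t \to \infty$ proves uniqueness.
\end{proof}

\section{Results}
Throughout this section $E$ and $F$ are ordered Banach spaces. We call the operator $L$ in (\ref{eq:L}), with domain $\dom A \times \dom D$, \emph{cross-positive on} $E \times F$ if $A \in \Gen(E)$, $D \in \Gen(F)$, and $B \colon F \to E$ and $C \colon E \to F$ are bounded and positive. For matrices this is the usual notion \cite[Lemma 5]{vr}. Our main result reads as follows.

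\begin{theorem} \label{thm:main}
Let $L$ be cross-positive on $E \times F$. Suppose that $E$ or $F$ has the Lyapunov property or, more generally, that $A$ or $D$ is tame. Then the following are equivalent:
\begin{enumerate}
\item[(i)] $L$ is stable.
\item[(ii)] Equation (\ref{eq:ric}) has a stabilizing solution $X_* \succeq 0$.
\item[(iii)] $A$ and $D$ are stable and $\rho = r(A^{-1}BD^{-1}C) < 1$.
\end{enumerate}
In this case $X_*$ is the only stabilizing solution and the least positive solution. Moreover, the sequence defined by
\begin{equation} \label{eq:rec}
X_0 = 0, \qquad DX_{i+1} + X_{i+1}A + X_i B X_i + C = 0
\end{equation}
increases to $X_*$, and $\limsup_i \lVert X_* - X_i \rVert^{1/i} \leq \rho$.
\end{theorem}

\begin{remark}
For $E = F = \R^n$ with a common proper cone, the equivalence of (i) and (ii) is \cite[Theorem 1]{vr}. The cross-positivity of $A+BX_*$ and $D+X_*B$ stated there holds here too, by (\ref{eq:dyson}). The recursion (\ref{eq:rec}) is the one used in \cite{vr}, following \cite{guo01}.
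\end{remark}

The assumption on the space cannot be weakened for either implication.

\begin{theorem} \label{thm:sharp}
For an ordered Banach space $E$, the following are equivalent:
\begin{enumerate}
\item[(i)] $E$ has the Lyapunov property.
\item[(ii)] For every $F$ and every stable cross-positive $L$ on $E \times F$, equation (\ref{eq:ric}) has a positive solution.
\item[(iii)] Every cross-positive $L$ on $E \times E$ for which (\ref{eq:ric}) has a positive stabilizing solution is stable.
\end{enumerate}
\end{theorem}

On general spaces, the following condition takes the place of the stability of $L$.

\begin{theorem} \label{thm:general}
Let $L$ be cross-positive on $E \times F$. Then (\ref{eq:ric}) has a stabilizing solution $X_* \succeq 0$ if and only if $A$ and $D$ are stable and $r(P_A B Q_D C) < 1$. In this case the final assertions of Theorem \ref{thm:main} hold with $r(P_A B Q_D C)$ in place of $\rho$.
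\end{theorem}

These three theorems are proved at the end of the section. Tameness enters only through the next result, which does not involve the Riccati equation.

\begin{theorem} \label{thm:gain}
Let $A \in \Gen(E)$ be stable and tame, and let $N$ be a convolution operator on $\Cb(E)$ with a positive kernel. Then
$$r(P_A N) = r(-A^{-1} \widehat N).$$
\end{theorem}
\begin{proof}
Put $T = P_A N$, so that $\widehat T = -A^{-1}\widehat N$. Restriction to constant functions gives $r(\widehat T) \leq r(T)$. Since $N$ may be scaled, it suffices to assume $r(\widehat T) < 1$ and prove $r(T) < 1$. We first show that, on functions of small period, $N$ can be traded for a single positive operator $M$ on $E$. Tameness then applies to $A+M$, and a localization argument removes the periodicity.

\emph{Step 1: construction of $M$.} Choose $\delta > 0$ and $\kappa(t) = c e^{-2\delta |t|}$ such that $\kappa$ bounds the norms of both the kernel $n$ of $N$ and the kernel of $T$. Consider the Banach space of kernels $m$ for which $|m| = \sup_t e^{\delta |t|} \lVert m(t) \rVert$ is finite. For $0 < h \leq 1$, let $\lfloor t \rfloor$ and $\lceil t \rceil$ denote $t$ rounded down and up to a multiple of $h$, and set
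$$(Jm)(w) = \int_{\lfloor w \rfloor}^w e^{(w-u)A} m(u) \, du.$$
We have $|n * m| \leq c|m|$ and $|Jm| \leq ch|m|$, with $c$ independent of $h$. For small $h$, a Neumann series therefore yields a positive kernel $m$ with
$$m = n + n * (Jm), \qquad |m| \leq 2|n|.$$
Let $Z$ be the convolution operator with kernel $Jm$. Then $Z \succeq 0$, $\lVert Z \rVert \leq ch$, and $m$ is the kernel of $N(I+Z)$. Define the bounded operator
$$M = \int_\R e^{(\lceil u \rceil - u)A} m(u) \, du \succeq 0.$$
For $f \in \Cb_h(E)$ we have
$$\big(T(I+Z)f\big)(t) = \int_\R \int_u^\infty e^{(w-u)A} m(u) f(t-w) \, dw \, du.$$
Split the inner integral at $w = \lceil u \rceil$. Up to a null set, the region $u \leq w \leq \lceil u \rceil$ equals the region $\lfloor w \rfloor \leq u \leq w$, so it contributes $(Zf)(t)$. In the remaining region put $w = \lceil u \rceil + v$ with $v \geq 0$. Periodicity gives $f(t-w) = f(t-v)$, so this region contributes $(P_A M f)(t)$. Thus $T(I+Z) = Z + P_A M$ on $\Cb_h(E)$, that is,
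\begin{equation} \label{eq:trade}
(I - T)(I + Z) = I - P_A M \qquad \text{on } \Cb_h(E).
\end{equation}

\emph{Step 2: periodic functions.} Applied to constants, (\ref{eq:trade}) gives
$$-A^{-1}M = \widehat T - (I - \widehat T)\widehat Z.$$
The right-hand side tends to $\widehat T$ in norm as $h \to 0$. We can therefore fix $h$ such that $r(-A^{-1}M) < 1$. Then $A+M$ is invertible and
$$-(A+M)^{-1} = \sum_{j=0}^\infty (-A^{-1}M)^j (-A^{-1}) \succeq 0.$$
Lemma \ref{lem:resolvent} gives $s(A+M) < 0$. Since $A$ is tame, $A+M$ is stable, and $r(P_A M) < 1$ by Lemma \ref{lem:feedback}. Let $T_h$ be the restriction of $T$ to $\Cb_h(E)$. By (\ref{eq:trade}), the operator $(I+Z)(I - P_A M)^{-1}$ on $\Cb_h(E)$ is a positive right inverse of $I - T_h$. Hence $r(T_h) < 1$ by Proposition \ref{prop:basic} (ii).

\emph{Step 3: bounded functions.} Constants may now depend on $h$. Put $\mu = \int_\R e^{\delta|t|}\kappa(t) \, dt$ and choose $a > 0$ with $\mu e^{-\delta a} \leq 1/2$. The kernel of $T^j$, $j \geq 1$, is bounded in norm by the convolution power $\kappa^{*j}$, and
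\begin{equation} \label{eq:tail}
\int_{|t| \geq aj} \kappa^{*j}(t) \, dt \leq e^{-\delta a j} \mu^j \leq 2^{-j}.
\end{equation}
Let $(\phi_i)_{i \in \mathbb{Z}}$ be the partition of unity by hat functions with supports $[(i-1)h/2, (i+1)h/2]$. Take $f \in \Cb(E)$ with $f \succeq 0$ and $\lVert f \rVert \leq 1$. Let $f_i \in \Cb_h(E)$ agree with $\phi_i f$ on the support of $\phi_i$. Then $0 \preceq \phi_i f \preceq f_i$ and $\lVert f_i \rVert \leq 1$, so normality gives
$$\lVert T^j(\phi_i f) \rVert \leq c \lVert T_h^j \rVert.$$
At most $cj$ of the supports meet $[-aj, aj]$. The sum of all other $\phi_i f$ has norm at most one and vanishes on that interval. By (\ref{eq:tail}),
$$\lVert (T^j f)(0) \rVert \leq cj \lVert T_h^j \rVert + 2^{-j}.$$
Now $T$ commutes with translations, and every $f \in \Cb(E)$ decomposes as $f^+ - f^-$. It follows that $\lVert T^j \rVert \leq c(j \lVert T_h^j \rVert + 2^{-j}) \to 0$, and so $r(T) < 1$.
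\end{proof}

\begin{remark}
For $E = L^p$, Theorem \ref{thm:gain} is closely related to the convolution inequality which Weis \cite{weis98} used to prove the Lyapunov property. Here the implication runs the other way, and no lattice structure is needed. Testing stability on periodic functions is an idea from the theory of evolution semigroups \cite{lms}.
\end{remark}

Three further lemmata are needed. In each of them, $L$ is cross-positive on $E \times F$.

\begin{lemma} \label{lem:Lstable}
$L$ is stable if and only if $A$ and $D$ are stable and $r(P_A B P_D C) < 1$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:feedback} with $G = \diag(A,D)$ and with $M$ the off-diagonal part of $L$. Then $(P_G M)^2 = \diag(P_A B P_D C, P_D C P_A B)$, and the two blocks have the same spectral radius.
\end{proof}

The second lemma is a form of the classical link between Riccati equations and Wiener--Hopf factorization, see \cite{guo01,ranmee}. Related factorizations for positive elements of ordered Banach algebras are due to F\"orster and Nagy \cite{fn}.

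\begin{lemma} \label{lem:factor}
Let $A$ and $D$ be stable. For every bounded $W \colon E \to F$,
\begin{equation} \label{eq:split}
Q_D W P_A = \Syl(W) P_A + Q_D \Syl(W).
\end{equation}
If $X \succeq 0$ solves (\ref{eq:ric}), then the positive operators $U = Q_D XB$ and $V = X P_A B$ on $\Cb(F)$ satisfy
\begin{equation} \label{eq:factor}
I - Q_D C P_A B = (I-U)(I-V).
\end{equation}
Further, $X$ is stabilizing if and only if $r(U) < 1$ and $r(V) < 1$.
\end{lemma}
\begin{proof}
We have
$$(Q_D W P_A f)(t) = \int_0^\infty \int_0^\infty e^{uD} W e^{vA} f(t+u-v) \, dv \, du.$$
The regions $v \geq u$ and $v < u$ give the two terms in (\ref{eq:split}). For $W = C + XBX$, Lemma \ref{lem:sylvester} gives $\Syl(W) = X$. Multiplying (\ref{eq:split}) by $B$ from the right, we get $Q_D C P_A B + UV = V + U$, which is (\ref{eq:factor}). The last claim follows from Lemma \ref{lem:feedback}, because $r(V) = r(P_A BX)$.
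\end{proof}

\begin{lemma} \label{lem:series}
Let $A$ and $D$ be stable, put $T = P_A B Q_D C$, and define positive operators $Y_j$ by
$$Y_1 = \Syl(C), \qquad Y_j = \sum_{i=1}^{j-1} \Syl(Y_i B Y_{j-i}) \quad (j \geq 2).$$
Then $\lVert Y_j \rVert \leq c \lVert T^{j-1} \rVert$ for all $j \geq 1$. Whenever $Y(\theta) = \sum_{j \geq 1} \theta^j Y_j$ converges absolutely, it solves (\ref{eq:ric}) with $\theta C$ in place of $C$.
\end{lemma}
\begin{proof}
Under absolute convergence, the Cauchy product gives $Y(\theta) = \Syl(\theta C + Y(\theta) B Y(\theta))$. The last claim thus follows from Lemma \ref{lem:sylvester}.

Comparison with the recursion for the Catalan numbers shows that $\lVert Y_j \rVert$ grows at most exponentially. For small $\theta > 0$, the series therefore converges absolutely and $A_\theta = A + BY(\theta)$ is stable. Since $DY(\theta) + Y(\theta)A_\theta + \theta C = 0$, Lemma \ref{lem:sylvester} gives
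$$Y(\theta) = \theta \int_0^\infty e^{uD} C e^{uA_\theta} \, du.$$
Fix $\xi \succeq 0$ and put $x(t) = e^{tA_\theta}\xi$ and $x_0(t) = e^{tA}\xi$ for $t \geq 0$. Then $Y(\theta)x(t) = \theta (Q_D Cx)(t)$, where the right-hand side involves $x$ only on $[t,\infty)$. Inserting this in (\ref{eq:duhamel}), we obtain $x = x_0 + \theta T_+ x$, where
$$(T_+ g)(t) = \int_0^t e^{(t-u)A} B (Q_D C g)(u) \, du$$
is a bounded operator on the bounded continuous functions $[0,\infty) \to E$. For small $\theta$ it follows that $x = \sum_{j \geq 0} \theta^j T_+^j x_0$. Comparing coefficients in $Y(\theta)\xi = \theta (Q_D Cx)(0)$ gives
$$Y_j \xi = (Q_D C T_+^{j-1} x_0)(0).$$
Let $f(t) = e^{|t|A}\xi$ for $t \in \R$. By positivity and induction, $0 \preceq T_+^j x_0 \preceq T^j f$ on $[0,\infty)$. Hence $0 \preceq Y_j \xi \preceq (Q_D C T^{j-1} f)(0)$. The bound on $\lVert Y_j \rVert$ follows because the cones are normal and generating.
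\end{proof}

We can now prove the first three theorems.

\begin{proof}[Proof of Theorem \ref{thm:general}]
If a positive stabilizing solution exists, then $A$ and $D$ are stable by Lemma \ref{lem:feedback}. We may therefore assume throughout that they are stable. Put $T = P_A B Q_D C$ and $T' = Q_D C P_A B$, so that $r(T) = r(T')$.

Suppose first that $X_* \succeq 0$ is a stabilizing solution. By Lemma \ref{lem:factor}, $I - T'$ has the positive inverse $(I-V)^{-1}(I-U)^{-1}$. Proposition \ref{prop:basic} (ii) gives $r(T) < 1$.

Suppose conversely that $r(T) < 1$. By Lemma \ref{lem:series}, $Y(\theta)$ is positive and norm continuous on $[0,1]$, and it solves (\ref{eq:ric}) with $\theta C$ in place of $C$. Put $U_\theta = Q_D Y(\theta) B$ and $V_\theta = Y(\theta) P_A B$, and let
$$\Theta = \{\theta \in [0,1] \mid r(U_\theta) < 1, \ r(V_\theta) < 1\}.$$
This set contains $0$ and is open in $[0,1]$. For $\theta \in \Theta$, (\ref{eq:factor}) gives
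$$(I - V_\theta)^{-1}(I - U_\theta)^{-1} = (I - \theta T')^{-1} \preceq (I - T')^{-1}.$$
Expanding the left-hand side in Neumann series, we find for every $j$ that
$$0 \preceq \sum_{i=0}^j U_\theta^i \preceq (I - T')^{-1}, \qquad 0 \preceq \sum_{i=0}^j V_\theta^i \preceq (I - T')^{-1}.$$
These inequalities persist on the closure of $\Theta$, so $\Theta$ is closed by Proposition \ref{prop:basic}. Thus $1 \in \Theta$, and $X_* = Y(1)$ is stabilizing by Lemma \ref{lem:factor}.

Next, (\ref{eq:rec}) reads $X_{i+1} = \Syl(C + X_i B X_i)$. The map $X \mapsto \Syl(C + XBX)$ preserves the order on positive operators and fixes every solution. Hence the sequence increases, and $X_i \preceq X$ for every positive solution $X$. Induction also gives $X_i \succeq Y_1 + \dots + Y_i$, so that
$$0 \preceq X_* - X_i \preceq \sum_{j > i} Y_j.$$
By Lemma \ref{lem:series}, $\limsup_i \lVert X_* - X_i \rVert^{1/i} \leq r(T)$. In particular $X_i \to X_*$, so $X_*$ is the least positive solution.

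Finally, if $X$ is any stabilizing solution, subtracting the equations for $X$ and $X_*$ gives
$$(D + XB)(X - X_*) + (X - X_*)(A + BX_*) = 0.$$
Lemma \ref{lem:sylvester} shows that $X = X_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:Lstable} and Theorem \ref{thm:general}, each of (i)--(iii) implies that $A$ and $D$ are stable, and it suffices to show in that case that
\begin{equation} \label{eq:equal}
r(P_A B P_D C) = \rho = r(P_A B Q_D C).
\end{equation}
If $A$ is tame, apply Theorem \ref{thm:gain} to $N = B P_D C$ and to $N = B Q_D C$. Both have $\widehat N = -BD^{-1}C$, which proves (\ref{eq:equal}).

If $D$ is tame, note that $r(P_A B P_D C) = r(P_D C P_A B)$ and, using reflection,
$$r(P_A B Q_D C) = r(Q_D C P_A B) = r(P_D C Q_A B).$$
By Theorem \ref{thm:gain} on $F$, both numbers equal $r(D^{-1}CA^{-1}B) = \rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
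Theorem \ref{thm:main} shows that (i) implies (ii) and (iii). Suppose that (i) fails. After adding a multiple of the identity to a generator with $s < \omega$, we obtain $A \in \Gen(E)$ and $\delta > 1$ with
$$s(A) < -\delta < -1 = \omega(A).$$

\emph{Failure of (iii).} Take $F = E$, $D = A$ and $B = C = bI$ with $1 < b < \sqrt{\delta}$. On vectors of the form $(\xi,\xi)$, the semigroup $e^{tL}$ acts as $e^{bt}e^{tA}$. Hence $\omega(L) \geq b - 1 > 0$.

On the other hand, $P_A$, $Q_A$ and $A^{-1}$ commute, and $\Syl(I) = -\frac12 A^{-1}$. By (\ref{eq:split}),
$$P_A B Q_D C = -\tfrac{1}{2} b^2 A^{-1}(P_A + Q_A).$$
Since $A + \beta I$ is stable for $0 < \beta < 1$, Lemma \ref{lem:feedback} gives $r(P_A) = r(Q_A) \leq 1$. Since $s(A) < -\delta$, we have $r(A^{-1}) \leq 1/\delta$. Consequently $r(P_A B Q_D C) \leq b^2/\delta < 1$, and Theorem \ref{thm:general} provides a positive stabilizing solution.

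\emph{Failure of (ii).} Let $F = \{g \in C([0,1],E) \mid g(1) = 0\}$. Let $D$ generate the left shift $(e^{tD}g)(u) = g(u+t)$, where $g$ is extended by zero. Then $D \in \Gen(F)$ and $e^{tD} = 0$ for $t \geq 1$. For a parameter $\ell \geq 2$, define positive operators by
$$Bg = g(0), \qquad (C\xi)(u) = 12 e^{\ell} (1-u) e^{(\ell - u)A}\xi.$$
Thus $Be^{tD}C = 12e^{\ell}(1-t)e^{(\ell-t)A}$ for $0 \leq t \leq 1$. The kernel $k$ of $P_A B P_D C$ vanishes on the negative half-line. For $w \geq 0$, Lemma \ref{lem:resolvent} with $\lambda = -\delta$ gives
\begin{align*}
0 \preceq k(w) &= 12 e^\ell \int_0^{\min(1,w)} (1-t) e^{(\ell + w - 2t)A} \, dt \\
&\preceq 6 e^\ell \int_{\ell + w - 2}^{\ell + w} e^{vA} \, dv \preceq 6 e^\ell e^{-\delta(\ell + w - 2)} (-\delta I - A)^{-1}.
\end{align*}
Hence $\lVert P_A B P_D C \rVert \leq c e^{(1-\delta)\ell}$, with $c$ independent of $\ell$. By Lemma \ref{lem:Lstable}, we can fix $\ell$ so large that $L$ is stable.

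Assume that (\ref{eq:ric}) has a solution $X \succeq 0$, and put $M = BX \succeq 0$. Then $DX + X(A+M) + C = 0$. Use (\ref{eq:finite}) for this equation at time $1$ and multiply by $B$ from the left to get
\begin{equation} \label{eq:M}
M = 12 e^\ell \int_0^1 (1-t) e^{(\ell - t)A} e^{t(A+M)} \, dt.
\end{equation}
The positive operator $H = 2e^\ell e^{\ell A}$ commutes with $e^{tA}$ and has $r(H) = 2$. Inserting $e^{t(A+M)} \succeq e^{tA}$ in (\ref{eq:M}) gives $M \succeq 3H \succeq H$. If $M \succeq H^j$, then (\ref{eq:dyson}) gives $e^{t(A+M)} \succeq t e^{tA} H^j$, and so (\ref{eq:M}) yields
$$M \succeq 6 \int_0^1 t(1-t) \, dt \; H^{j+1} = H^{j+1}.$$
By induction and Proposition \ref{prop:basic} (i), $2^j \leq \lVert H^j \rVert \leq c \lVert M \rVert$ for all $j \geq 1$. This is impossible, so there is no positive solution.
\end{proof}

\section{Conclusions}
We have shown that the equivalence of Vladu and Rantzer holds on an ordered Banach space $E$, for every second space $F$, if and only if $E$ has the Lyapunov property. Neither finite dimension nor an interior point of the cone is required. The stabilizing solution is unique and minimal among positive solutions, and the fixed-point iteration converges to it geometrically in operator norm.

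We have assumed throughout that $B$ and $C$ are bounded. Couplings through a boundary lead to unbounded ones, and it would be useful to know whether the Lyapunov property suffices there as well. The infinite-dimensional critical case $\omega(L) = 0$ is also not treated here.

\end{document}
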